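# A short proof of the semidefinite programming bound on quantum capacity, and a counterexample for potential capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Duan introduced an additive semidefinite programming (SDP) bound $Q_\Gamma$ on quantum capacity that remains valid for codes preserving positivity of the partial transpose (PPTp codes). We derive this bound, with its strong converse, from one minimax exchange and a three-line lemma on partial traces. Their main theorem also asserts that adding a channel $\mathcal N$ to another channel raises the PPTp capacity by at most $Q_\Gamma(\mathcal N)$. We show by an explicit pair of channels that this clause is false, so the theorem cannot be proved as printed. We prove all of its other assertions, together with two corrected forms of the false clause. The same channels give exact separations of $Q_\Gamma$ from the quantum capacity and from the partial transposition bound.

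## I. Introduction

The known general formula for the quantum capacity $Q$ involves arbitrarily many uses of the channel, so computable upper bounds are valuable. Holevo and Werner [2] obtained one such bound, $Q_\Theta$, from the transpose map. Building on Rains [3], Leung and Matthews [4] expressed the best fidelity of PPTp codes as an SDP. Wang and Duan [1] used that program to find a bound $Q_\Gamma\le Q_\Theta$, now called the max-Rains information.

The argument in [1] multiplies solutions of two different dual programs. The shortest later proof we know is due to Wang, Fang and Duan [5], who rescale a code and then establish additivity through the dual program of $Q_\Gamma$. Berta and Wilde [6] extend the bound to adaptive protocols, again by combining dual solutions. Bäuml, Das, Wang and Wilde [7, Proposition 3] write $Q_\Gamma$ as a minimized diamond norm.

We first fix notation. All spaces are finite dimensional, logarithms are binary, and $T$ is the transpose map. A linear map $\mathcal S$ from $A$ to $B$ has Choi matrix $J_{\mathcal S}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal S(|i\rangle\langle j|)$. For a channel, $J\ge0$ and $\operatorname{Tr}_BJ=\mathbb 1_A$. For Hermitian $X_{AB}$ and $\sigma_A\ge0$ we write

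$$X\lhd\sigma\quad\text{when}\quad-\sigma\otimes\mathbb 1_B\le X^{T_B}\le\sigma\otimes\mathbb 1_B .$$

By [4, Corollary 4], the optimal channel fidelity of PPTp codes of size $k$ is

$$F(\mathcal N,k)=\max\{\operatorname{Tr}J_{\mathcal N}W:\ 0\le W\le\rho\otimes\mathbb 1,\ \ W\lhd\rho/k,\ \ \rho\text{ a state}\}.\tag{1}$$

As in [1], we use (1) for all real $k>0$. The PPTp capacity and its potential version are

$$Q^{\rm PPTp}(\mathcal N)=\sup\{r:F(\mathcal N^{\otimes n},2^{rn})\to1\},$$

$$Q_p^{\rm PPTp}(\mathcal N)=\sup_{\mathcal M}\big[Q^{\rm PPTp}(\mathcal M\otimes\mathcal N)-Q^{\rm PPTp}(\mathcal M)\big].$$

Since $F$ is nonincreasing in $k$, rounding $2^{rn}$ does not affect the capacity. Unassisted, forward-classical-assisted (FCA), forward-Horodecki-assisted (FHA) and PPTp codes form an increasing chain of classes [4]. Finally, $Q_\Gamma=\log\Gamma$, where

$$\Gamma(\mathcal N)=\max\{\operatorname{Tr}J_{\mathcal N}R:\ R\ge0,\ \ R\lhd\rho,\ \ \rho\text{ a state}\}.\tag{2}$$

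The main theorem of Wang and Duan [1, Theorem 5] states that

$$Q^{\rm PPTp}(\mathcal M)+Q^{\rm PPTp}(\mathcal N)\le Q^{\rm PPTp}(\mathcal M\otimes\mathcal N)\overset{*}{\le}Q^{\rm PPTp}(\mathcal M)+Q_\Gamma(\mathcal N),$$

$$Q\le Q^{\rm FCA}\le Q^{\rm FHA}\le Q^{\rm PPTp}\le Q_p^{\rm PPTp}\overset{*}{\le}Q_\Gamma .$$

The two starred inequalities are the same claim.

In Section II we prove $Q^{\rm PPTp}\le Q_\Gamma$, the additivity of $Q_\Gamma$, every unstarred inequality, and two substitutes for the starred claim. In Section III we show that **the starred claim is false**. In Section IV we prove that $Q_\Gamma\le Q_\Theta$, give exact examples of strictness, and compare our proof with the earlier ones.

## II. A short proof of the general upper bound

Let $\mathcal B$ be the compact convex set of Hermitian $X$ such that $X\lhd\rho$ for some state $\rho$. For Hermitian $S$ put

$$\theta(S)=\max_{X\in\mathcal B}\operatorname{Tr}SX .$$

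This is program (2) without its positivity constraint. Scaling and the symmetry $\mathcal B=-\mathcal B$ give

$$X\lhd\sigma\quad\Longrightarrow\quad|\operatorname{Tr}SX|\le\theta(S)\operatorname{Tr}\sigma .\tag{3}$$

For $X$ on $A_1B_1A_2B_2$ and $S$ on $A_2B_2$, write $X_S=\operatorname{Tr}_{A_2B_2}[(\mathbb 1\otimes S)X]$. If $X,S\ge0$, then $X_S\ge0$.

**Theorem 1.** *For all channels $\mathcal M$ and $\mathcal N$,*

$$\Gamma(\mathcal M\otimes\mathcal N)=\Gamma(\mathcal M)\Gamma(\mathcal N),\qquad F(\mathcal N^{\otimes n},k)\le\Gamma(\mathcal N)^n/k .$$

*Hence $Q\le Q^{\rm FCA}\le Q^{\rm FHA}\le Q^{\rm PPTp}\le Q_\Gamma$, and the fidelity decays exponentially at every rate above $Q_\Gamma$.*

**Proof.** For a bilinear function, a maximum over a compact convex set commutes with an infimum over a convex set [8]. Therefore

$$\inf_{S\ge J_{\mathcal N}}\theta(S)=\max_{X\in\mathcal B}\ \inf_{S\ge J_{\mathcal N}}\operatorname{Tr}SX=\Gamma(\mathcal N),\tag{4}$$

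because the inner infimum is $\operatorname{Tr}J_{\mathcal N}X$ if $X\ge0$ and $-\infty$ otherwise.

Let $(R,\rho)$ be feasible for $\Gamma(\mathcal M\otimes\mathcal N)$, and let $S\ge J_{\mathcal N}$. Then $R_S\ge0$, and Lemma 2 below gives $R_S\lhd\theta(S)\rho_{A_1}$. Thus

$$\operatorname{Tr}(J_{\mathcal M}\otimes J_{\mathcal N})R\le\operatorname{Tr}J_{\mathcal M}R_S\le\Gamma(\mathcal M)\,\theta(S).$$

By (4), $\Gamma$ is submultiplicative. If $W$ is feasible in (1), then $kW$ is feasible in (2). So $kF(\mathcal N^{\otimes n},k)\le\Gamma(\mathcal N^{\otimes n})\le\Gamma(\mathcal N)^n$, which proves the capacity bound.

For equality in the product formula, observe that tensor products of feasible points are feasible:

$$X_1\lhd\sigma_1,\ \ X_2\lhd\sigma_2\quad\Longrightarrow\quad X_1\otimes X_2\lhd\sigma_1\otimes\sigma_2 .\tag{5}$$

Indeed, if $-Z_i\le Y_i\le Z_i$, then

$$2(Z_1\otimes Z_2\pm Y_1\otimes Y_2)=(Z_1+Y_1)\otimes(Z_2\pm Y_2)+(Z_1-Y_1)\otimes(Z_2\mp Y_2)\ge0 .\qquad\square$$

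**Lemma 2.** *If $X\lhd\sigma_{A_1A_2}$ and $S$ is Hermitian, then $X_S\lhd\theta(S)\,\sigma_{A_1}$, where $\sigma_{A_1}=\operatorname{Tr}_{A_2}\sigma$.*

**Proof.** Place the hypothesis between $\langle\psi|$ and $|\psi\rangle$, for a vector $\psi$ in $A_1B_1$. This gives the relation $\langle\psi|X^{T_{B_1}}|\psi\rangle\lhd\langle\psi|\sigma\otimes\mathbb 1_{B_1}|\psi\rangle$ on $A_2B_2$. By (3),

$$\big|\langle\psi|(X_S)^{T_{B_1}}|\psi\rangle\big|\le\theta(S)\,\langle\psi|\sigma_{A_1}\otimes\mathbb 1_{B_1}|\psi\rangle .\qquad\square$$

This completes the proof of the bound. It includes the estimate $Q^{\rm PPTp}(\mathcal M\otimes\mathcal N)\le Q_\Gamma(\mathcal M)+Q_\Gamma(\mathcal N)$ that [1] applies to superactivation.

Lemma 2 also repairs the starred claim in two ways: one may enlarge either the bound or the capacity. For the latter, define

$$\widehat F(\mathcal N,k)=\max\{\operatorname{Tr}J_{\mathcal N}W:\ 0\le W\le\rho\otimes\mathbb 1,\ \ W\le R,\ \ R\lhd\rho/k,\ \ \rho\text{ a state}\}.$$

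Let $\widehat Q$ and $\widehat Q_p$ be the capacity and potential capacity defined from $\widehat F$. Taking $R=W$ shows that $F\le\widehat F\le1$.

**Corollary 3.** *For all channels $\mathcal M$ and $\mathcal N$,*

$$Q^{\rm PPTp}(\mathcal M)+Q^{\rm PPTp}(\mathcal N)\le Q^{\rm PPTp}(\mathcal M\otimes\mathcal N)\le Q^{\rm PPTp}(\mathcal M)+\log\theta(J_{\mathcal N}),$$

$$\widehat Q(\mathcal M)+\widehat Q(\mathcal N)\le\widehat Q(\mathcal M\otimes\mathcal N)\le\widehat Q(\mathcal M)+Q_\Gamma(\mathcal N).$$

*In particular, $Q^{\rm PPTp}(\mathcal N)\le Q_p^{\rm PPTp}(\mathcal N)\le\log\theta(J_{\mathcal N})$ and $Q^{\rm PPTp}\le\widehat Q\le\widehat Q_p\le Q_\Gamma$.*

**Proof.** The lower bounds follow by tensoring feasible points, using (5).

For the upper bounds, write $J=J_{\mathcal N}$, take $S\ge J$, and let $(W,R,\rho)$ be feasible for $\widehat F(\mathcal M\otimes\mathcal N,k)$. Trace preservation, positivity and Lemma 2 give, respectively,

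$$0\le W_J\le\rho_{A_1}\otimes\mathbb 1,\qquad W_J\le R_J\le R_S,\qquad R_S\lhd\theta(S)\rho_{A_1}/k .$$

Also $\operatorname{Tr}J_{\mathcal M}W_J=\operatorname{Tr}(J_{\mathcal M}\otimes J)W$. Removing $n$ copies of $\mathcal N$ in this way yields

$$\widehat F\big((\mathcal M\otimes\mathcal N)^{\otimes n},k\big)\le\widehat F\big(\mathcal M^{\otimes n},k/\theta(S)^n\big).$$

So $\widehat Q(\mathcal M\otimes\mathcal N)\le\widehat Q(\mathcal M)+\log\theta(S)$, and (4) gives the second upper bound. With $R=W$ and $S=J$, the same argument applies to $F$ and gives the first. $\square$

## III. A zero-error code and the potential capacity

On $\mathbb C^d\otimes\mathbb C^d$, let $P_+$ and $P_-$ be the symmetric and antisymmetric projectors, and let $\phi$ project onto $\sum_i|ii\rangle$. The channels

$$\mathcal W_\pm(X)=\frac{(\operatorname{Tr}X)\mathbb 1\pm X^T}{d\pm1},\qquad\mathrm{id},\qquad\mathcal D(X)=\frac{d(\operatorname{Tr}X)\mathbb 1-X}{d^2-1}$$

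have Choi matrices proportional to $P_\pm$, $\phi$ and $\mathbb 1-\phi$, respectively. We build our example from them.

- On three systems of dimension $90$, let $\mathcal M_j$ apply $\mathcal W_-$ to a uniformly random set of $j$ systems and $\mathcal W_+$ to the rest.
- On two qutrits, let $\mathcal N_0=\frac12(\mathrm{id}\otimes\mathcal D+\mathcal D\otimes\mathrm{id})$.

Put $\epsilon=1/90$ and $K=1+2\epsilon^2-4\epsilon^3$.

**Theorem 4.** *These channels satisfy*

$$Q^{\rm PPTp}(\mathcal M_1\otimes\mathcal N_0)>Q^{\rm PPTp}(\mathcal M_1)+Q_\Gamma(\mathcal N_0).$$

*Hence $Q_p^{\rm PPTp}(\mathcal N_0)>Q_\Gamma(\mathcal N_0)$, and $Q^{\rm PPTp}$ is not additive.*

**Proof.** Lemmas 5–7 below show that

$$\Gamma(\mathcal N_0)\le\tfrac{15}8,\qquad F\big(\mathcal M_1\otimes\mathcal N_0,\tfrac{15}8K\big)=1,\qquad Q^{\rm PPTp}(\mathcal M_1)<\log K .$$

By (5), the middle statement passes to tensor powers. So $Q^{\rm PPTp}(\mathcal M_1\otimes\mathcal N_0)\ge\log K+\log\frac{15}8$, which gives the strict inequality. Nonadditivity follows because $Q_\Gamma(\mathcal N_0)\ge Q^{\rm PPTp}(\mathcal N_0)$. $\square$

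Two of the lemmas use the following estimate. Suppose $-\rho\otimes\mathbb 1\le Y\le\rho\otimes\mathbb 1$ for a state $\rho$. Then $|\operatorname{Tr}J_{\mathcal C}Y|\le1$ for every channel $\mathcal C$. For a complex combination of channels, therefore,

$$\mathcal S=\sum_ic_i\,\mathcal C_i\quad\Longrightarrow\quad|\operatorname{Tr}J_{\mathcal S}Y|\le\sum_i|c_i| .\tag{6}$$

We combine this with the identity $\operatorname{Tr}J_{\mathcal S}X=\operatorname{Tr}J_{T\circ\mathcal S}X^{T_B}$.

**Lemma 5.** $\Gamma(\mathcal N_0)\le15/8$.

**Proof.** For $d=3$ we have $T\circ\mathrm{id}=2\mathcal W_+-\mathcal W_-$ and $T\circ\mathcal D=\frac12(\mathcal W_++\mathcal W_-)$. Thus $\mathcal S=\mathcal N_0+\frac18\,\mathrm{id}\otimes\mathrm{id}$ satisfies

$$T\circ\mathcal S=\tfrac32\,\mathcal W_+\otimes\mathcal W_+-\tfrac38\,\mathcal W_-\otimes\mathcal W_- .$$

Since $J_{\mathcal S}\ge J_{\mathcal N_0}$, (4) and (6) give $\Gamma(\mathcal N_0)\le\theta(J_{\mathcal S})\le\frac32+\frac38$. $\square$

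**Lemma 6.** $F(\mathcal M_1\otimes\mathcal N_0,k)=1$ *for* $k=\frac{15}8K$.

**Proof.** We take a product operator and correct it outside the support of the Choi matrix. Freedom outside the support was used for distillation in [9] and [11]. Define

$$u=1-2\sum_{a<b}x_ax_b+4x_1x_2x_3,\qquad h=\frac1{12}\sum_{a<b}(x_a-\epsilon)(x_b-\epsilon),$$

$$w=y_1+y_2-2y_1y_2,\qquad v=1-y_1-y_2+\tfrac34w,\qquad g=uv-hw,$$

where $a,b\in\{1,2,3\}$. The polynomial $g$ has degree at most one in each of its five variables.

Form an operator $G$ from $g$ by letting each variable act on its own input–output pair:

$$x_a\mapsto\phi^{T_B}=\epsilon P_+-\epsilon P_-\quad(d=90),\qquad y_b\mapsto P_-^{T_B}=\tfrac12(\mathbb 1-\phi)-\phi\quad(d=3).$$

Each monomial is a tensor product, so $G^{T_B}$ is obtained by substituting the projectors $\phi$ and $P_-$ instead.

The eigenvalues of $G^{T_B}$ are thus the values of $g$ on $\{0,1\}^5$. There $u=\pm1$ and $|h|\le\frac14$, while $(v,w)$ is $(\pm1,0)$ or $(\frac34,1)$. Hence $|g|\le1$, that is, $G\lhd\mathbb 1$.

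The eigenvalues of $G$ are the values of $g$ on $\{\epsilon,-\epsilon\}^3\times\{\frac12,-1\}^2$. If exactly $j$ of the $x_a$ are negative, then $u$ and $h$ take the following values.

| $j$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $u$ | $1-6\epsilon^2+4\epsilon^3$ | $K$ | $K+8\epsilon^3$ | $1-6\epsilon^2-4\epsilon^3$ |
| $h$ | $0$ | $0$ | $\epsilon^2/3$ | $\epsilon^2$ |

When zero, one or two of the $y_b$ are negative, $g$ equals, respectively,

$$\tfrac38u-\tfrac12h,\qquad\tfrac{15}8u-\tfrac12h,\qquad4h .$$

All twelve values lie in $[0,k]$. The only delicate case is the middle expression at $j=2$, which equals $k+15\epsilon^3-\epsilon^2/6=k$ by the choice of $\epsilon$. So $0\le G\le k\mathbb 1$.

On the support of $J_{\mathcal M_1}\otimes J_{\mathcal N_0}$, exactly one $x_a$ and one $y_b$ are negative, so $G$ acts there as the scalar $k$. Let $d_A$ be the total input dimension. Then $\rho=\mathbb 1/d_A$ and $W=G/(kd_A)$ are feasible in (1) and have value $1$. $\square$

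The last lemma applies Lami's analytic-family method [10], in which the smaller of two norm estimates is averaged over a curve in the complex plane. A closely related small-circle estimate appears in the work of Barber and Pirandola [11]. We give the argument in full.

**Lemma 7.** $Q^{\rm PPTp}(\mathcal M_1)<\log K$.

**Proof.** For $d=90$ we have $T\circ\mathcal W_\pm=\pm\epsilon\,\mathrm{id}+(1\mp\epsilon)\mathcal D$. Let $\mathcal C_m$ apply $\mathrm{id}$ to a uniformly random set of $m$ of the three systems and $\mathcal D$ to the rest. Then

$$T\circ\mathcal M_1=\sum_{m=0}^3a_m\mathcal C_m,\qquad\text{where}\quad\sum_ma_ms^m=(1+\epsilon-\epsilon s)(1-\epsilon+\epsilon s)^2 .$$

Likewise $T\circ\mathcal M_2=\sum_mb_m\mathcal C_m$, where $b_m$ is $a_m$ with $\epsilon$ replaced by $-\epsilon$.

The $a_m$ sum to $1$. The first two are positive, while $a_2=-\epsilon^2+3\epsilon^3$ and $a_3=-\epsilon^3$ are negative. Consequently

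$$\sum_m|a_m|=1-2(a_2+a_3)=K,\qquad\sum_m\operatorname{sgn}(a_m)\,b_m=1-2(b_2+b_3)=K+8\epsilon^3 .$$

For real $a\ne0$ and complex $\zeta$, the arithmetic–geometric mean inequality gives $|a+\zeta|\le|a|+\operatorname{sgn}(a)\operatorname{Re}\zeta+|\zeta|^2/(2|a|)$. Put $\lambda=1+8\epsilon^3/K>1$. Then there is a constant $\beta>0$ such that

$$\sum_m|a_m+zb_m|\le K\exp\big(\lambda\operatorname{Re}z+\beta|z|^2\big)\qquad(z\in\mathbb C).\tag{7}$$

Let $W$ be feasible for $F(\mathcal M_1^{\otimes n},k)$. Its fidelity is the value at $z=0$ of the polynomial

$$f(z)=\operatorname{Tr}\big[(J_{\mathcal M_1}+zJ_{\mathcal M_2})^{\otimes n}W\big].$$

Expand the tensor power and apply (6), once with $Y=W$ and once with $Y=kW^{T_B}$. Using (7), we obtain

$$|f(z)|\le(1+|z|)^n,\qquad|f(z)|\le\frac{K^n}{k}\exp\big(n\lambda\operatorname{Re}z+n\beta|z|^2\big).\tag{8}$$

The function $\lambda\cos t$ has mean zero and exceeds $1$ on an interval, so

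$$c:=-\frac1{2\pi}\int_0^{2\pi}\min\{1,\lambda\cos t\}\,dt>0 .$$

Fix $0<\delta<c/\beta$ and put $\eta=(c\delta-\beta\delta^2)/2>0$. Neither depends on $n$. If $k\ge(Ke^{-\eta})^n$, then (8) gives

$$\tfrac1n\ln|f(\delta e^{it})|\le\eta+\beta\delta^2+\delta\min\{1,\lambda\cos t\}.$$

By Jensen's formula, $\ln|f(0)|$ is at most the mean of $\ln|f|$ on the circle $|z|=\delta$. Hence

$$|f(0)|\le e^{n(\eta+\beta\delta^2-c\delta)}=e^{-n\eta}.$$

Therefore $Q^{\rm PPTp}(\mathcal M_1)\le\log(Ke^{-\eta})<\log K$. $\square$

**Remark.** The error in [1] lies in Lemma 6 of that paper. In the notation used there, put $S_i=(V_i-Y_i)^{T_B}$. The two dual solutions satisfy $J_1-X_1\le S_1$ and $J_2\le S_2$. The proposed product solution requires $(J_1-X_1)\otimes J_2\le S_1\otimes S_2$. This follows if $S_1\ge0$, but the dual of (1) does not impose that condition. Nonpositive optimizers in the analogous problem for states were observed in [12].

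## IV. Comparison with other bounds and proofs

The partial transposition bound of [2] is $Q_\Theta(\mathcal N)=\log\|T\circ\mathcal N\|_\diamond$, where $\|\mathcal S\|_\diamond=\max_{\|Z\|_1\le1}\|(\mathrm{id}\otimes\mathcal S)(Z)\|_1$. The next statement is [1, Theorem 8], where the separation from $Q_\Theta$ was shown numerically.

**Theorem 8.** *For every channel, $Q\le Q_\Gamma\le Q_\Theta$. Each inequality is strict for some channel.*

**Proof.** The first inequality is in Theorem 1. If $X\lhd\rho$, then $X^{T_B}=(\sqrt\rho\otimes\mathbb 1)H(\sqrt\rho\otimes\mathbb 1)$ with $\|H\|_\infty\le1$. Hence

$$\Gamma(\mathcal N)\le\theta(J_{\mathcal N})\le\max_\rho\big\|(\sqrt\rho\otimes\mathbb 1)J_{\mathcal N}^{T_B}(\sqrt\rho\otimes\mathbb 1)\big\|_1\le\|T\circ\mathcal N\|_\diamond .\tag{9}$$

The last step holds because the operator inside the trace norm is the image of a pure state under $\mathrm{id}\otimes(T\circ\mathcal N)$.

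Theorem 1 and Lemma 6 give $\Gamma(\mathcal M_1)\Gamma(\mathcal N_0)\ge\frac{15}8K$, so $\Gamma(\mathcal M_1)\ge K$ by Lemma 5. Lemma 7 then gives $Q(\mathcal M_1)<Q_\Gamma(\mathcal M_1)$.

For the other separation, take $X=\frac19(\mathbb 1-2P_-\otimes P_-)^{T_B}\in\mathcal B$ on two qutrit pairs. It acts as the scalar $2/9$ on the support of $J_{\mathcal N_0}$, so $\theta(J_{\mathcal N_0})\ge2$. Thus $Q_\Gamma(\mathcal N_0)\le\log\frac{15}8<1\le Q_\Theta(\mathcal N_0)$. $\square$

Corollary 3 and (9) show that $Q_p^{\rm PPTp}\le Q_\Theta$. So the potential capacity does obey the older bound.

Two ingredients of Theorem 1 come from earlier work. The rescaling $W\mapsto kW$, and the strong converse it yields, are from [5]. Identity (4) is a version of the formula in [7, Proposition 3], and it is our only use of convex duality.

The simplification is in submultiplicativity, which is the substantive step. The proof in [5] derives a dual SDP with two matrix variables, invokes strong duality, and assembles a new feasible pair from four tensor products. The proof in [6] makes a similar construction and adds a postselected teleportation identity. A proof through [7] must identify $\Gamma$ with a minimized diamond norm and then invoke multiplicativity of that norm. We need no dual program and no property of the diamond norm, because Lemma 2 uses only the definition of $\theta$. That lemma also turns codes for $\mathcal M\otimes\mathcal N$ into codes for $\mathcal M$, which is why Corollary 3 needs no further tool.

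## V. Conclusions

The bound $Q\le Q^{\rm PPTp}\le Q_\Gamma$ and its strong converse follow by replacing the Choi matrix with a larger operator and tracing out one channel use at a time. The further claim $Q_p^{\rm PPTp}\le Q_\Gamma$ of [1] is false. It becomes true if $Q_\Gamma$ is replaced by $Q_\Theta$, or if $Q^{\rm PPTp}$ is replaced by its relaxation $\widehat Q$.

Our counterexample was chosen so that it can be checked by hand, and the violation it certifies is very small. We do not know how large $Q_p^{\rm PPTp}-Q_\Gamma$ can be, or whether it can be positive for a qubit channel.
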